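# A Short Proof of the Contraction Bound for Recursive Self-Organizing Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

When its input is held fixed, the Recursive Self-Organizing Map (RecSOM) iterates a single map on its activation space. Tiňo, Farkaš and van Mourik (2006) proved that this map is a Euclidean contraction whenever the context parameter β lies below an explicit bound. Their proof rests on four lemmas and an auxiliary theorem. We prove the same result, with the same constant and for arbitrary weights, in two displayed formulas. The only tools are the triangle inequality, the mean value theorem in one variable and the inequality $x\le e^{x-1}$. We also show that the bound cannot be raised if it is to hold for all context weights: for every β above it, some choice of these weights produces an unstable fixed point and an orbit of period two.

## 1 Introduction

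The self-organizing map (Kohonen, 1982) places vectorial data on a grid of units so that nearby units respond to similar inputs. RecSOM (Voegtlin, 2002) extends this construction to sequences. Each unit compares the present input with one weight vector, and the preceding activation of the whole grid with another. A parameter β sets the influence of the second comparison.

Tiňo, Farkaš and van Mourik (2005, 2006) studied RecSOM through its *fixed-input maps*. If the maps for all symbols of a finite alphabet are contractions, then sequences with a long common suffix produce nearby activations. This helps to explain the suffix-based, or Markovian, receptive fields seen in trained networks. The main theorem of their journal paper (2006, Theorem 3.6) gives a bound on β that guarantees a prescribed contraction coefficient. To prove it, they locate the context weight that best separates two given activations, and then analyze the resulting separation as an implicitly defined function of the distance between the activations.

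How much of this analysis does the theorem need? Could a finer analysis give a better bound? We show that no extremal problem has to be solved. A unit depends on the previous activation only through one number, its distance from the context weight, so an estimate on the real line is enough. We then show that a better bound is impossible without information about the context weights.

Section 2 recalls the model, and section 3 contains the proofs. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 concludes.

## 2 The RecSOM model

The network has $N$ units. Unit $i$ carries an input weight $\mathbf w_i\in\mathbb R^n$ and a context weight $\mathbf c_i\in\mathbb R^N$. On receiving the input $\mathbf s(t)\in\mathbb R^n$, it takes the activation

$$y_i(t)=\exp\left(-\alpha\|\mathbf s(t)-\mathbf w_i\|^2-\beta\|\mathbf y(t-1)-\mathbf c_i\|^2\right),\tag{1}$$

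where $\alpha,\beta>0$, $\mathbf y=(y_1,\dots,y_N)$ and $\|\cdot\|$ is the Euclidean norm. The weights are arbitrary but fixed, so the learning rule plays no part below.

For an input $\mathbf s$, put

$$a_i=e^{-\alpha\|\mathbf s-\mathbf w_i\|^2},\qquad \mathbf G_\alpha(\mathbf s)=(a_1,\dots,a_N)\in(0,1]^N,\qquad f(r)=e^{-\beta r^2}.$$

The fixed-input map $\mathbf F_{\mathbf s}:\mathbb R^N\to\mathbb R^N$, which sends $\mathbf y(t-1)$ to $\mathbf y(t)$, has components

$$F_{\mathbf s,i}(\mathbf y)=a_i\,f(\|\mathbf y-\mathbf c_i\|),\qquad i=1,\dots,N.\tag{2}$$

## 3 Contractivity of the fixed-input maps

We ask for which β the map $\mathbf F_{\mathbf s}$ is a *contraction with coefficient* $\rho\in[0,1)$, meaning that $\|\mathbf F_{\mathbf s}(\mathbf y)-\mathbf F_{\mathbf s}(\mathbf y')\|\le\rho\|\mathbf y-\mathbf y'\|$ for all $\mathbf y,\mathbf y'\in\mathbb R^N$.

**Theorem 3.1** (Tiňo, Farkaš & van Mourik, 2006, Theorem 3.6). *Let $\mathbf s\in\mathbb R^n$ and $\rho\in[0,1)$ satisfy*

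$$\beta\le\rho^2\,\frac e2\,\|\mathbf G_\alpha(\mathbf s)\|^{-2}.\tag{3}$$

*Then $\mathbf F_{\mathbf s}$ is a contraction of $\mathbb R^N$ with coefficient $\rho$.*

*Proof:* The inequality $x\le e^{x-1}$, taken at $x=2\beta r^2$, gives

$$f'(r)^2=2\beta\,x e^{-x}\le\frac{2\beta}{e}\qquad\text{for all real } r.\tag{4}$$

By the mean value theorem for $f$ and then the triangle inequality,

$$\begin{aligned}
\|\mathbf F_{\mathbf s}(\mathbf y)-\mathbf F_{\mathbf s}(\mathbf y')\|^2
&\le\frac{2\beta}{e}\sum_{i=1}^N a_i^2\,\big(\|\mathbf y-\mathbf c_i\|-\|\mathbf y'-\mathbf c_i\|\big)^2\\
&\le\frac{2\beta}{e}\,\|\mathbf G_\alpha(\mathbf s)\|^2\,\|\mathbf y-\mathbf y'\|^2.
\end{aligned}\tag{5}$$

By (3), this is at most $\rho^2\|\mathbf y-\mathbf y'\|^2$. *Q.E.D.*

The two corollaries of Tiňo et al. (2006, Corollaries 3.7 and 5.1) follow as in their paper. Write

$$\Upsilon(\mathbf s)=\frac e2\,\|\mathbf G_\alpha(\mathbf s)\|^{-2},\qquad L=\sqrt{\frac{\beta}{\Upsilon(\mathbf s)}}.\tag{6}$$

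Since (5) does not use (3), it shows that $L$ is a Lipschitz constant of $\mathbf F_{\mathbf s}$ for every $\beta>0$.

**Corollary 3.2** *If $\beta<\Upsilon(\mathbf s)$, then $\mathbf F_{\mathbf s}$ is a contraction, and all its orbits converge to its unique fixed point. If $\beta<e/(2N)$, this holds for every input $\mathbf s$.*

*Proof:* Apply Theorem 3.1 with $\rho=L<1$, followed by the Banach fixed point theorem. For the second statement, $a_i\le1$ gives $\Upsilon(\mathbf s)\ge e/(2N)$. *Q.E.D.*

The next result is a supplement and is not needed for Theorem 3.1. It shows that the short argument loses nothing in the worst case.

**Proposition 3.3** *Fix $\alpha,\beta>0$, the input $\mathbf s$ and the input weights. Write $\mathbf a=\mathbf G_\alpha(\mathbf s)$, and give all units the context weight*

$$\mathbf c=\left(1-\frac1L\right)\frac{\mathbf a}{\sqrt e}.$$

*Then:*

1. *The least Lipschitz constant of $\mathbf F_{\mathbf s}$ is $L$. Hence, for $\rho\in[0,1)$, condition (3) is necessary and sufficient for $\mathbf F_{\mathbf s}$ to be a contraction with coefficient $\rho$ under every choice of context weights.*
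2. *If $\beta>\Upsilon(\mathbf s)$, then $\mathbf c\in(0,1)^N$, and $\mathbf F_{\mathbf s}$ has an unstable fixed point and an orbit of period two, both in $(0,1]^N$.*

*Proof:* Consider the line $\mathbf u(z)=(1+z)\,\mathbf a/\sqrt e$, $z\in\mathbb R$. Since $\beta\|\mathbf a\|^2/e=L^2/2$, we have $\beta\|\mathbf u(z)-\mathbf c\|^2=(1+Lz)^2/2$. Therefore

$$\mathbf F_{\mathbf s}(\mathbf u(z))=\mathbf u(h(z)),\qquad h(z)=e^{-Lz-L^2z^2/2}-1.\tag{7}$$

Note that $h(0)=0$ and $h'(0)=-L$.

1. As $z\to0$,
$$\frac{\|\mathbf F_{\mathbf s}(\mathbf u(z))-\mathbf F_{\mathbf s}(\mathbf u(0))\|}{\|\mathbf u(z)-\mathbf u(0)\|}=\frac{|h(z)|}{|z|}\to L.$$
So the Lipschitz constant $L$ given by (5) cannot be lowered. Condition (3) says exactly that $L\le\rho$.

2. Now $L>1$, so $\mathbf c\in(0,1)^N$. The fixed point $\mathbf u(0)$ repels along the invariant line, because $|h'(0)|>1$. Since $(h\circ h)'(0)=L^2>1$, we have $h(h(z))>z$ for small $z>0$. Since $h$ is bounded, $h(h(z))<z$ for large $z$. By continuity, $h(h(z_*))=z_*$ for some $z_*>0$. By (7), $h(z_*)<0$, so $\mathbf u(z_*)$ has period exactly two. Finally, all periodic points lie in the range of $\mathbf F_{\mathbf s}$, which is contained in $(0,1]^N$.

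*Q.E.D.*

## 4 Discussion

### 4.1 Relation to the original proof

Tiňo et al. (2006) study the largest possible response difference

$$D_\beta(\delta)=\max_{\mathbf c\in\mathbb R^N}\big|f(\|\mathbf y-\mathbf c\|)-f(\|\mathbf y'-\mathbf c\|)\big|,\qquad \delta=\|\mathbf y-\mathbf y'\|.$$

Their Lemmas 3.1 and 3.2 confine the maximizer to two half-lines, and their Theorem 3.3 characterizes it by a transcendental equation. Their Lemmas 3.4 and 3.5 use logarithmic estimates and second derivatives of an inverse function to prove that $D_\beta$ is concave and to find its slope at zero.

This describes $D_\beta$ in detail, but the contraction theorem uses only the consequence $D_\beta(\delta)\le\delta\sqrt{2\beta/e}$. Formula (4) and the triangle inequality give that estimate for every $\mathbf c$ at once, so all five preparatory results can be dropped. The summation over units in (5) is the same as in their proof.

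### 4.2 Related work

The threshold $e/(2N)$ is due to Voegtlin (2002). As described by Tiňo et al. (2006, section 5.4), he used a Taylor expansion to show that small perturbations of the activations decay below this threshold. Theorem 3.1 applies to perturbations of any size and also takes the input into account.

The ingredients of our proof are standard, and we claim none of them as new. The Lipschitz constant $\sqrt{2\beta/e}$ of a Gaussian is well known. Luo (2026), for example, computes it in the plane by maximizing the norm of the gradient. Estimating a radial function through the derivative of its profile is also a familiar device in work on kernels (e.g. Dwivedi & Mackey, 2021). Our point is that this device proves the whole RecSOM theorem from first principles.

### 4.3 Relation to the gradient argument

The shortest alternative known to us is the routine gradient argument, although we have not seen it written out for RecSOM. One differentiates each unit in $\mathbb R^N$ and maximizes the norm of the gradient over the radius. One then passes to finite differences along the segment from $\mathbf y$ to $\mathbf y'$, using the chain rule and the Cauchy–Schwarz inequality, and sums over units.

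That argument rests on the same scalar bound as ours, and the saving over it is much smaller than the saving over the original proof. There are two simplifications. Passing to distances first removes all calculus in several variables. Keeping the derivative squared, as the Euclidean norm requires anyway, replaces the maximization by an instance of $x\le e^{x-1}$.

The proof therefore needs neither an inner product nor a differentiable norm. Suppose, for instance, that the model is modified so that the distance in (2) is measured in the $\ell_p$ norm, $1\le p\le\infty$. The same two steps give

$$|F_{\mathbf s,i}(\mathbf y)-F_{\mathbf s,i}(\mathbf y')|\le a_i\sqrt{2\beta/e}\;\|\mathbf y-\mathbf y'\|_p.$$

Hence $\sqrt{2\beta/e}\,\|\mathbf G_\alpha(\mathbf s)\|_p$ is a Lipschitz constant of the modified map in that norm. For $p=\infty$, the modified map is a contraction whenever $\beta<e/2$, whatever the number of units.

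## 5 Conclusion

The contraction theorem of Tiňo, Farkaš and van Mourik follows from two facts. The distance to a context weight changes no faster than the activation does, and the Gaussian profile has slope at most $\sqrt{2\beta/e}$ in absolute value. The resulting bound on β is the best one valid for all context weights. Particular trained networks can still settle to a fixed point well above it, as the experiments of Tiňo et al. (2006) show. By Proposition 3.3, any guarantee covering such cases must use properties of the learned context weights.
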